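# The Gap Between the List DS and List Natarajan Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning with lists of $k$ labels is governed by the $k$-DS dimension. When the number of labels $p$ is finite, the simpler $k$-Natarajan dimension also characterizes learnability. Hanneke, Meng, Moran and Shaeiri (2026) asked whether a factor of the list size must be lost when the first dimension is bounded by the second, and whether a sharper relationship holds.

We show that the factor is necessary, and we determine the largest possible gap for all parameters, up to a factor $O(\log^2(3k)+\log\log p)$. At $k$-Natarajan dimension $d$ and with $p\ge k+2$ labels, the largest $k$-DS dimension has order $d\cdot\min\{k,(p-k-1)d\}$. In particular, the two dimensions coincide for $k+1$ labels, and one more label can separate them quadratically. We also show that the factor $k$ is necessary in the realizable sample complexity, and give a learner that nearly attains this lower bound.

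## 1 Introduction

A list learner answers each test point with $k$ labels and succeeds if the true label is among them. Charikar and Pabbaraju [CP23] proved that a class admits such a learner exactly when its $k$-DS dimension is finite, extending the case $k=1$ [DS14, BCD+22]. Pabbaraju [Pab26] then proved a sample complexity bound that is linear in this dimension.

The $k$-DS dimension is defined through *pseudo-cubes*, which can be intricate objects. The $k$-Natarajan dimension [Nat89, DSS15, CP23] only asks for Cartesian products. With infinitely many labels, the Natarajan dimension can be finite while the DS dimension is infinite [BCD+22]. With finitely many labels, the two are finite together. It is then natural to ask how much is lost by working with the simpler quantity.

Suppose that a class has $p$ labels and $k$-Natarajan dimension $d$. The learner of [CP23] has expected error $O(k^4d\log p/n)$ after $n$ examples. More recently, Hanneke, Meng, Moran and Shaeiri [HMMS26] stated the bound $O(kd\log p)$ on the $k$-DS dimension. Among their open problems, they ask whether the factor $k$ is necessary, or whether a sharper relationship can be proved.

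The dependence on $k$ is in fact unresolved from both sides. The argument of [HMMS26] compares the $(k+1)^n$ vectors of an $n$-dimensional pseudo-cube with the list version of Sauer's lemma. This gives
$$
\Big(1+\frac1k\Big)^n\le \sum_{i\le d}\binom ni\binom{p}{k+1}^i .
$$
Taking logarithms costs a factor $k$ on the left and another on the right. As far as we can see, the argument therefore yields only $O(k^2d\log p)$. We are not aware of any earlier lower bound on the gap that grows with $k$.

### 1.1 Overview of Results

Let $D(k,d,p)$ be the largest $k$-DS dimension of a class with $p$ labels and $k$-Natarajan dimension at most $d$. We call $b=p-k-1$ the *slack*. When $b=0$, the two dimensions are equal.

**Theorem 1 (Informal, Gap Between the Dimensions, see Theorems 4 and 5 and Corollary 6).** *For all $k,d,b\ge1$, the quantity $D(k,d,p)$ equals*
$$d\cdot\min\{k,\;bd\}$$
*up to a factor $O(\log^2(3k)+\log\log p)$.*

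Thus one factor of $k$ is necessary and a second is not. In three regimes our bounds have no logarithmic gap.

| Regime | $D(k,d,p)$ |
|---|---|
| $d=1$ and $p\le 2k+1$ | exactly $p-k$ |
| $k$ sufficiently large in terms of $b$ and $d$ | $\Theta(bd^2)$ |
| $p=k+2$ and $d\ge k\ln^2(3k)$ | $\Theta(kd)$ |

A large $k$-DS dimension need not force an equally large sample complexity, so learning requires a separate argument.

**Theorem 2 (Informal, Sample Complexity, see Theorems 7 and 8).** *Let $p\ge 2k+1$ and $\varepsilon\le1/6$. Over classes of $k$-Natarajan dimension $d$, the worst-case number of examples needed for expected error $\varepsilon$ in the realizable setting is*
$$\Omega\Big(\frac{kd}{\varepsilon}\Big)\qquad\text{and}\qquad O\Big(\frac{kd\log\log(4p/k)+d\log(1/\varepsilon)}{\varepsilon}\Big).$$

These bounds match up to constants when $p=O(k)$ and $\varepsilon\ge2^{-O(k)}$. The product $kd$ is known to appear in the $1/\varepsilon^2$ term of the agnostic sample complexity [Pab26]. Theorem 2 shows that it is needed even without noise.

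For the upper bound, we apply Sauer's lemma repeatedly. Fixing a coordinate of a pseudo-cube leaves a pseudo-cube, and fixing it to its rarest label makes the class much smaller. After a few such steps, every remaining coordinate takes fewer values, and Sauer's lemma becomes stronger. Restricting to rare patterns is familiar from work on teaching dimension [MSWY15]. Induction through links also underlies the doubly logarithmic bounds for flag-no-square complexes in [CKV16].

For the lower bound, injective functions already give the factor $k$ when $p=2k+1$. Small slack is harder. There we forbid enough patterns to destroy every large product, and we must show that a pseudo-cube survives. We do so by assigning to each nearly completed pattern a coordinate that guards against its completion. This is similar in spirit to the matching strategies used in resolution lower bounds [BG03].

## 2 Preliminaries and Notation

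Throughout, $k\ge1$ is the list size, $K=k+1$, and the label set is $[p]$ with $p=K+b$ and $b\ge0$. We write
$$\lambda=1+\log_2\log_2\max\{2,\,p/K\}.$$
All constants in asymptotic notation are absolute. For $\mathcal H\subseteq[p]^{\mathcal X}$ and $S\subseteq\mathcal X$, the projection of $\mathcal H$ on $S$ is $\mathcal H|_S$. A *pattern* on $S$ is an element of $[p]^S$. It *occurs* in $\mathcal H$ if it belongs to $\mathcal H|_S$.

### 2.1 Boxes and Pseudo-Cubes

**Definition 1 ($k$-Natarajan dimension [DSS15, CP23]).** A *box* on a finite set $S$ is a product $\prod_{i\in S}Y_i$ of label sets of size $K$. Its dimension is $|S|$. The class $\mathcal H$ *shatters* the box if the box is contained in $\mathcal H|_S$. The largest dimension of a shattered box is $\mathrm{Nat}_k(\mathcal H)$.

**Definition 2 ($k$-DS dimension [DS14, CP23]).** A nonempty set $B\subseteq[p]^n$ is an *$r$-pseudo-cube* of dimension $n$ if, for every $x\in B$ and every coordinate $i$, at least $r$ members of $B$ agree with $x$ outside $i$. This count includes $x$ itself. The largest dimension of a $K$-pseudo-cube contained in a projection of $\mathcal H$ is $\mathrm{DS}_k(\mathcal H)$.

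Hence $D(k,d,p)$ is the largest dimension of a $K$-pseudo-cube $B$ over $[p]$ with $\mathrm{Nat}_k(B)\le d$.

The *support* of a coordinate is the set of labels occurring there. If $u$ is a pattern on $S$, its *link* $B_u$ consists of the members of $B$ that extend $u$, with the coordinates in $S$ deleted. Passing to $B_u$ is called *pinning* $u$. Neither pinning nor projecting can increase $\mathrm{Nat}_k$ or enlarge a support.

**Claim 1 (Basic properties).** *Let $B$ be an $r$-pseudo-cube of dimension $n$. Its projections and its nonempty links are $r$-pseudo-cubes, and $|B|\ge r^n$. If all its supports have size $r$, then $B$ is their product.*

*Proof.* Vectors that differ only at coordinate $i$ lie in the same link when other coordinates are pinned. They also remain distinct under any projection that keeps $i$. This proves the first statement. The first coordinate has at least $r$ nonempty links, so $|B|\ge r^n$ by induction. The last statement follows by comparing sizes. ∎

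### 2.2 Counting Shattered Boxes

For $V\subseteq[p]^n$ and $w>0$, define
$$Z_w(V)=\sum_{C\text{ shattered by }V}w^{\dim C}.$$
Every nonempty class shatters the box of dimension zero, and $Z_w(\emptyset)=0$.

Counting shattered sets by induction goes back to Pajor [Paj85]. Sets together with their witnesses are counted in [ABCH97], and in the list setting in [PS24]. The second part of the next lemma is the list Sauer lemma of [DSS15, CP23]. We give a proof in Appendix A.1.

**Lemma 1 (Box counting).** *Let $V\subseteq[p]^n$, and let $V_a$ be the link of label $a$ at the first coordinate. For $w\ge1/k$,*
$$\sum_a Z_w(V_a)\le k\,Z_w(V). \tag{1}$$
*If $\mathrm{Nat}_k(V)\le d$ and all supports have size at most $m$, where $m\ge K$, then*
$$|V|\le\sum_{i\le d}\binom ni k^{n-i}\binom mK^i\le K^n\binom mK^d. \tag{2}$$

### 2.3 List Learning

In statements about learning we take $\mathcal X$ to be countable, so that measurability plays no role. A distribution is *realizable* if its labels are given by some $h\in\mathcal H$. The error of a list predictor $\mu$ is $\Pr[y\notin\mu(x)]$.

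Let $m^k_{\mathcal H}(\varepsilon)$ be the least sample size at which some randomized $k$-list learner has expected error at most $\varepsilon$ on every realizable distribution. We use one external result, and only in Section 4.1.

**Theorem 3 ([Pab26]).** *For every $r\ge1$ and $\varepsilon,\delta\in(0,1)$, there is a randomized $r$-list learner that uses $O\big((\mathrm{DS}_r(\mathcal H)+\log(1/\delta))/\varepsilon\big)$ examples and, on every realizable distribution, has error at most $\varepsilon$ with probability at least $1-\delta$.*

## 3 The Gap Between the Dimensions

A pseudo-cube needs $K$ choices at one coordinate at a time. A box needs all its choices to be available at once. The following example exploits this difference.

**Example 1 (Injective vectors).** Let $b\le k$, and let $B\subseteq[p]^{b+1}$ consist of the vectors with distinct entries. Once all but one entry are fixed, $p-b=K$ labels remain available. So $B$ is a $K$-pseudo-cube of dimension $b+1$.

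The two sides of a shattered box of dimension two would have to be disjoint. This is impossible because $2K>p$. Hence $\mathrm{Nat}_k(B)=1$.

For $b=k$ the ratio of the dimensions is $k+1$, which rules out a bound of the form $O(d\log p)$. We first show that no class has a much larger ratio.

### 3.1 Upper Bound for the Gap

**Theorem 4 (Upper bounds).** *Let $k,d\ge1$ and $b\ge0$.*

*(a) $D(k,d,p)\le d+4Kd\,\big(\lambda+\ln(3K)\log_2(2K)\big)$.*

*(b) If $\mathcal H\subseteq[p]^{\mathcal X}$ has $\mathrm{Nat}_k(\mathcal H)\le d$, then $\mathrm{DS}_{2k+1}(\mathcal H)\le4Kd\lambda$.*

*(c) $D(k,d,p)\le d+b\,d(d+1)/2$.*

*(d) $D(k,d,k+2)\le13kd$.*

Section 3.1.1 describes a pinning process, and Section 3.1.2 uses it to prove (a) and (b). Part (c) is proved in Section 3.1.3. Part (d) refines the counting step and is proved in Appendix A.2.

#### 3.1.1 Pinning Rare Labels

Let $B$ be a $K$-pseudo-cube with $\mathrm{Nat}_k(B)\le d$. As long as some support has more than $K$ labels, perform the following step:

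> Choose a coordinate with the largest support, and pin it to a label of that support that occurs in the fewest vectors.

The *width* of a step is the size of the chosen support. When the process stops, Claim 1 shows that the remaining class is a box. So at most $d$ coordinates remain, and it suffices to count the steps.

For a $K$-pseudo-cube $V$ of dimension $n$, define
$$\Phi(V)=\ln|V|-n\ln K.$$
Claim 1 gives $\Phi\ge0$ throughout the process.

**Lemma 2 (Steps at one scale).** *A step of width $m$ decreases $\Phi$ by at least $\ln(m/K)$. For integers $K<u\le v$, the number of steps with width in $[u,v]$ is at most*
$$\frac{d\ln\binom vK}{\ln(u/K)}.$$

*Proof.* A step of width $m$ keeps at most a $1/m$ fraction of the vectors and removes one coordinate. This gives the first statement.

Just before the first step with width in $[u,v]$, all supports have size at most $v$. By (2), we then have $\Phi\le d\ln\binom vK$. Each step with width in $[u,v]$ decreases $\Phi$ by at least $\ln(u/K)$. No step increases $\Phi$, and $\Phi$ stays nonnegative. ∎

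#### 3.1.2 Summing Over Scales

*Proof of Theorem 4(a) and (b).* First consider widths in $[2K,p]$. They are covered by at most $\lambda$ intervals of the form $[K2^{2^i},K2^{2^{i+1}}]$, with $i\ge0$. Since $\ln\binom vK\le K\ln(ev/K)$, Lemma 2 bounds the number of steps in each interval by
$$\frac{dK(1+2^{i+1}\ln2)}{2^i\ln2}\le4Kd.$$

Next consider widths strictly between $K$ and $2K$. They are covered by the intervals $[K+J,K+2J]$, where $J=1,2,4,\dots$ and $J<K$. There are at most $\log_2(2K)$ of these. We have
$$\binom{K+2J}{K}\le(3K)^{2J}\qquad\text{and}\qquad\ln\Big(1+\frac JK\Big)\ge\frac J{2K}.$$
So each such interval accounts for at most $4Kd\ln(3K)$ steps. Adding the two ranges and the at most $d$ remaining coordinates proves (a).

For (b), run the process on a $2K$-pseudo-cube contained in a projection of $\mathcal H$. All its nonempty links are $2K$-pseudo-cubes. Hence every step has width at least $2K$, and the process pins every coordinate. There are at most $4Kd\lambda$ such steps. ∎

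#### 3.1.3 A Bound Independent of the List Size

When the slack is small, it is better to concentrate on one coordinate at a time.

*Proof of Theorem 4(c).* Every coordinate of a $K$-pseudo-cube carries a shattered box of dimension one, so $D(k,0,p)=0$. It therefore suffices to prove
$$D(k,d,p)\le bd+1+D(k,d-1,p).$$

Let $B$ be a $K$-pseudo-cube with $\mathrm{Nat}_k(B)\le d$, and fix a coordinate $i$. Suppose that some occurring pattern on at most $d$ other coordinates has a link in which the support of $i$ is strictly smaller. Pin that pattern, and repeat for as long as possible. The support of $i$ starts with at most $K+b$ labels and always has at least $K$. So we pin at most $bd$ coordinates in total.

Let $B'$ be the resulting pseudo-cube. In $B'$, every occurring pattern on $d$ coordinates other than $i$ occurs together with every label in the support of $i$. A shattered box on $d$ such coordinates would thus extend to a shattered box of dimension $d+1$, which is impossible.

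Deleting coordinate $i$ from $B'$ therefore gives a $K$-pseudo-cube with $k$-Natarajan dimension at most $d-1$. This proves the recurrence. ∎

### 3.2 Lower Bound for the Gap

**Theorem 5 (Lower bounds).** *Let $k,d,b\ge1$, and put $s=d+1$.*

*(a) $D(k,d,p)\ge d\cdot\min\{k+1,b+1\}$.*

*(b) If $k$ is sufficiently large in terms of $b$ and $d$, then $D(k,d,p)\ge b\lfloor s^2/4\rfloor$.*

*(c) If $b\le k$ and $s\ge\ln p$, then*
$$D(k,d,p)\ge\Big\lfloor s\cdot\min\Big\{\frac p{3000},\ \frac{bs}{2\ln^2p}\Big\}\Big\rfloor.$$

*Proof of Theorem 5(a).* Take Example 1 with slack $\min\{b,k\}$, and form the product of $d$ copies on disjoint sets of coordinates. The product is a $K$-pseudo-cube. A shattered box uses at most one coordinate from each copy. ∎

For (b) and (c), we forbid at least one pattern in every box of dimension $s$. Section 3.2.1 gives a condition under which a pseudo-cube survives. Section 3.2.2 chooses the forbidden patterns.

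#### 3.2.1 Guarding Forbidden Patterns

For a pattern $P$ on $S\subseteq[n]$ and a vector $x\in[p]^n$, let
$$\mathrm{miss}(P,x)=\{i\in S: P_i\ne x_i\}.$$
Fix an integer $t\ge1$. We say that $P$ is *close* to $x$ if $|\mathrm{miss}(P,x)|\le t$. Families of patterns may contain repetitions, which are counted with multiplicity.

**Lemma 3 (Guards).** *Let $\mathcal P$ be a family of patterns. Suppose that every $x\in[p]^n$ has at most $bt$ close patterns, and that some vector has none. Then there is a $K$-pseudo-cube $B\subseteq[p]^n$ in which no pattern of $\mathcal P$ occurs.*

*Proof.* A *guard assignment* for $x$ gives each close pattern $P$ a coordinate in $\mathrm{miss}(P,x)$, called its guard, so that no coordinate guards more than $b$ patterns. Let $B$ be the set of vectors that have a guard assignment.

The set $B$ is nonempty, since it contains any vector with no close pattern. No pattern of $\mathcal P$ occurs in $B$, since a pattern with no misses is close and cannot be guarded.

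Fix $x\in B$, a guard assignment for $x$, and a coordinate $i$. Call a label *banned* if it equals $P_i$ for some pattern $P$ guarded by $i$. At least $p-b=K$ labels are not banned. Let $x'$ be obtained from $x$ by putting any such label at coordinate $i$. It remains to construct a guard assignment for $x'$.

Each pattern close to both $x$ and $x'$ keeps its guard. A guard other than $i$ is still a miss, because that coordinate has not changed. The guard $i$ is still a miss, because the new label is not banned. Patterns that are no longer close release their guards.

Now consider a pattern that is close to $x'$ but not to $x$. Only one coordinate has changed, so this pattern has exactly $t$ misses in $x'$. These $t$ coordinates can together guard $bt$ patterns, while at most $bt-1$ other patterns are close to $x'$. So one of them has spare capacity. We can therefore give guards to the newly close patterns one at a time, and $x'\in B$. ∎

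#### 3.2.2 Choosing the Forbidden Patterns

If labels are plentiful, each pattern can have its own label. This makes it expensive for a vector to be close to many patterns.

*Proof of Theorem 5(b).* Let $t=\lfloor s/2\rfloor$ and $n=bt(s-t)=b\lfloor s^2/4\rfloor$. Assume that $k$ is large enough that $p>(bs+1)\binom ns$.

On each $s$-subset of $[n]$, place $bs+1$ constant patterns. Use a different label for every pattern in the whole family. At least one label is left unused.

A box on an $s$-set $S$ omits exactly $bs$ coordinate-label pairs. Each omitted pair excludes at most one of the patterns on $S$. Hence every box of dimension $s$ contains a pattern of the family.

A close pattern agrees with $x$ on at least $s-t$ coordinates. These agreement sets are disjoint, because different patterns have different labels. So $x$ has at most $n/(s-t)=bt$ close patterns. A constant vector with an unused label has none.

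Lemma 3 now gives a $K$-pseudo-cube of dimension $n$ that shatters no box of dimension $s$. ∎

This construction uses very many labels. Random patterns work with far fewer, at the cost of logarithmic factors. The following lemma is proved in Appendix A.3.

**Lemma 4 (Random patterns).** *Let $1\le b\le k$, let $s\ge\max\{2,\ln p\}$, and let $t=\lfloor s/\ln p\rfloor$. Suppose that*
$$s\le n\le\min\Big\{\frac{sp}{3000},\ \frac{sbt}{\ln p}\Big\}.$$
*Then there is a family of patterns on $s$-subsets of $[n]$ that satisfies the hypotheses of Lemma 3 and has a member in every box of dimension $s$.*

*Proof of Theorem 5(c).* Let $n$ be the claimed lower bound. If $n<s$, the claim follows from (a). Otherwise, since $\lfloor s/\ln p\rfloor\ge s/(2\ln p)$, Lemma 4 applies. Lemma 3 then gives a $K$-pseudo-cube of dimension $n$ with $k$-Natarajan dimension at most $s-1=d$. ∎

#### 3.2.3 Putting the Bounds Together

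**Corollary 6 (The gap for all parameters).** *There are absolute constants $c,C>0$ such that, for all $k,d,b\ge1$ and with $L=\ln(3k)$,*
$$c\,d\cdot\min\Big\{k,\ b+\frac{bd}{L^2}\Big\}\ \le\ D(k,d,p)\ \le\ C\,d\cdot\min\big\{k(L^2+\lambda),\ bd\big\}.$$

*Proof.* The upper bound follows from Theorem 4(a) and (c).

If $b>k$ or $d\le L^2$, the lower bound follows from Theorem 5(a). Otherwise $p\le2k+1$, so $\ln p\le L\le d$ and Theorem 5(c) applies. In this case $b\le bd/L^2$. The floor in Theorem 5(c) costs at most a factor two, because $D(k,d,p)\ge1$. ∎

This proves Theorem 1. The three rows of the table follow, respectively, from Theorems 4(c) and 5(a), Theorems 4(c) and 5(b), and Theorems 4(d) and 5(c).

## 4 Sample Complexity of List Learning

### 4.1 Upper Bound for List Learning

**Theorem 7 (Learning from the $k$-Natarajan dimension).** *Let $\mathcal H\subseteq[p]^{\mathcal X}$ have $\mathrm{Nat}_k(\mathcal H)\le d$, where $d\ge1$. For every $\varepsilon\in(0,1)$,*
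$$m^k_{\mathcal H}(\varepsilon)=O\Big(\frac{kd\lambda+d\ln(2/\varepsilon)}\varepsilon\Big).$$

Combining Theorems 3 and 4(a) directly would introduce a factor $\log^2k$. To avoid it, we first learn a menu of $2k+1$ labels and then choose $k$ labels from the menu. Learning through a menu follows [BCD+22, CP23].

The second stage weights each label by the number of boxes shattered by its link. Alon, Hanneke, Holzman and Moran [AHHM21] use such weights for binary partial classes. We prove the next lemma in Appendix B.

**Lemma 5 (Learning within a menu).** *Let $\mathrm{Nat}_k(\mathcal H)\le d$, where $d\ge1$. Let $\nu$ assign to each point a known set of at most $q$ labels, where $q\ge K$. For every $\varepsilon\in(0,1)$, there is a randomized $k$-list learner that uses at most*
$$\frac{2d}\varepsilon\Big(\ln\binom qK+\ln\frac2\varepsilon\Big)$$
*examples and whose output $\mu$ satisfies $\Pr[y\in\nu(x),\ y\notin\mu(x)]\le\varepsilon$ on every realizable distribution. The probability is over the sample, the learner and the test example.*

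*Proof of Theorem 7.* Theorem 4(b) gives $\mathrm{DS}_{2k+1}(\mathcal H)\le4Kd\lambda$. Apply Theorem 3 with list size $2k+1$, and with accuracy and confidence parameters both equal to $\varepsilon/4$. This uses $O((kd\lambda+\ln(2/\varepsilon))/\varepsilon)$ examples and produces a menu $\nu$ with expected error at most $\varepsilon/2$.

On a fresh sample, apply Lemma 5 with $q=2k+1$ and accuracy $\varepsilon/2$. Since $\ln\binom{2k+1}K=O(k)$, the total sample size is as claimed. The final predictor errs only if $y\notin\nu(x)$, or if $y\in\nu(x)\setminus\mu(x)$. These events have total probability at most $\varepsilon$. ∎

**Remark 1.** For $p=k+2$, Lemma 5 with the full menu gives sample complexity $O(d\ln(2k/\varepsilon)/\varepsilon)$. Yet Theorem 5(c) gives such classes with $k$-DS dimension $\Omega(kd)$. So the worst-case bound of Theorem 3 can overestimate the sample complexity of an individual class by a factor nearly linear in $k$.

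### 4.2 Lower Bound for List Learning

With $2k+1$ labels, the factor $k$ cannot be removed.

**Theorem 8 (The list size is necessary).** *For all $k,d\ge1$, there is a class $\mathcal H$ with $2k+1$ labels and $\mathrm{Nat}_k(\mathcal H)=d$ such that, for every $0<\varepsilon\le1/6$,*
$$m^k_{\mathcal H}(\varepsilon)>\frac{kd}{24\varepsilon}.$$

*Proof.* The domain consists of a point $x_0$ and $d$ blocks of $\lceil k/2\rceil$ points each. Let $\mathcal H$ contain all functions that label $x_0$ with $1$ and are injective on each block. As in Example 1, $\mathrm{Nat}_k(\mathcal H)=d$.

Let $N=d\lceil k/2\rceil$. Give each block point mass $6\varepsilon/N$, and give $x_0$ the remaining mass. Choose the target uniformly from $\mathcal H$.

If the sample size is at most $N/(12\varepsilon)$, each block point is unseen with probability at least $1/2$. Given the sample, the label of an unseen point is uniform over the labels not yet seen in its block. There are at least $2k+2-\lceil k/2\rceil>3k/2$ such labels. So any list of size $k$ misses the label with probability greater than $1/3$.

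The expected error, averaged over the target, therefore exceeds $6\varepsilon\cdot\frac12\cdot\frac13=\varepsilon$. Some fixed target has expected error at least this average. ∎

## 5 Conclusion

We determined the largest gap between the list DS and list Natarajan dimensions up to a factor $O(\log^2(3k)+\log\log p)$. The gap can be linear in the list size, and this can happen with only $k+2$ labels.

The remaining logarithmic factors are open. We do not know whether the term $\log^2k$ is necessary, or the true growth in $p$ for fixed $k$. Some dependence on $p$ is unavoidable by [BCD+22]. The following is the simplest unresolved case.

**Open Problem 1.** *Is $D(k,d,2k+1)=O(kd)$?*

Theorem 4(c) gives a positive answer when $d$ is bounded.

## A Proofs from Sections 2 and 3

### A.1 Proof of Lemma 1

Fix a box $C$ that does not use the first coordinate, and suppose that exactly $j\ge1$ of the links $V_a$ shatter it. Its contribution to the left side of (1) is $jw^{\dim C}$.

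The class $V$ shatters $C$. It also shatters $A\times C$ for every $K$-subset $A$ of these $j$ labels. There are $\binom jK\ge(j-k)_+$ such subsets. These boxes together contribute at least
$$k\big(1+w(j-k)_+\big)w^{\dim C}\ge jw^{\dim C}$$
to the right side of (1). Different choices of $C$ give disjoint collections of boxes, so summing over $C$ proves (1).

Applying (1) to all $n$ coordinates in turn gives $|V|\le k^nZ_{1/k}(V)$. At most $\binom ni\binom mK^i$ boxes of dimension $i$ are shattered, and none if $i>d$. This gives the first inequality in (2). The second follows from $\sum_i\binom nik^{n-i}=K^n$. ∎

### A.2 Proof of Theorem 4(d)

Let $B\subseteq[k+2]^n$ be a $K$-pseudo-cube with $\mathrm{Nat}_k(B)\le d$. For any box $C$ on all $n$ coordinates, (2) with $m=K$ gives
$$|B\cap C|\le k^n\sum_{i\le d}\binom nik^{-i}\le k^n\,6^d\Big(1+\frac1{6k}\Big)^n.$$
A uniformly random box contains each vector with probability $(K/(k+2))^n$. Averaging over $C$ and using $k(k+2)\le K^2$, we obtain
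$$\Phi(B)\le d\ln6+\frac n{6k}.$$

By Lemma 2, each step of the pinning process decreases $\Phi$ by at least $\ln\frac{k+2}{k+1}\ge\frac1{3k}$. At most $d$ coordinates remain at the end. Hence
$$n\le d+3kd\ln6+\frac n2,$$
which gives $n\le13kd$. ∎

### A.3 Proof of Lemma 4

On each $s$-subset of $[n]$, choose $64^s$ uniformly random patterns, all independently. Note that $1\le t<s$ and $p\le p^t\le e^s$.

**Every box contains a pattern.** Since $b\le k$, we have $K/p\ge1/2$. A fixed box of dimension $s$ therefore contains none of the chosen patterns with probability at most
$$(1-2^{-s})^{64^s}\le\exp(-32^s).$$
There are at most $n^s2^{ps}$ such boxes. As $n\le sp\le e^{2s}$, the logarithm of this number is at most $2s^2+se^s\le3e^{2s}$. So some box contains no pattern with probability at most $\exp(3e^{2s}-32^s)\le e^{-2}$.

**Few patterns are close to any vector.** Fix $x\in[p]^n$. A random pattern is close to $x$ with probability at most $\binom stp^{t-s}$. Thus the expected number $\theta$ of close patterns satisfies
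$$\theta\le\Big(\frac{en}s\Big)^s64^s\,2^s\,p^{t-s}\le\Big(\frac{128e^2n}{sp}\Big)^s\le e^{-s}.$$
The last step uses $n\le sp/3000$ and $128e^3<3000$.

By independence and a union bound over sets of $bt+1$ patterns, $x$ has more than $bt$ close patterns with probability at most $\theta^{bt+1}$. There are $p^n\le e^{sbt}$ vectors. So some vector has more than $bt$ close patterns with probability at most $e^{-s}$.

**Some vector has no close pattern.** Any one fixed vector has a close pattern with probability at most $\theta\le e^{-s}$.

The three failure probabilities sum to at most $3e^{-2}<1$, so a suitable family exists. ∎

## B Proof of Lemma 5

**A sequential rule.** Suppose that the entries of an unknown member of a known class $V$ are revealed in order. We must predict a list before seeing each entry. Let $W$ be the link of the entries revealed so far, and set
$$\pi_a=\frac{Z_1(W_a)}{Z_1(W)}$$
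for each possible next label $a$. Every box shattered by $W_a$ is shattered by $W$, so $\pi_a\le1$. By (1), $\sum_a\pi_a\le k$.

We predict a random list of size at most $k$ that contains each $a$ with probability $\pi_a$. To obtain one, place disjoint half-open intervals of lengths $\pi_a$ in $[0,k)$. Draw $U$ uniformly from $[0,1)$, and select the labels whose intervals contain one of $U,U+1,\dots,U+k-1$.

If the true label is $y$, the probability of a mistake is
$$1-\pi_y\le\ln Z_1(W)-\ln Z_1(W_y).$$
These bounds telescope, and the final link has $Z_1=1$. So the expected total number of mistakes is at most $\ln Z_1(V)$.

**The learner.** Let
$$n=\Big\lceil\frac{2d}\varepsilon\Big(\ln\binom qK+\ln\frac2\varepsilon\Big)\Big\rceil,$$
so that $n\ge d$. Given $n-1$ training examples and a test point, the learner does the following.

1. Insert the test point at a uniformly random position in the sample.
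2. Delete the training examples whose labels lie outside their menus.
3. Let $V$ consist of the restrictions of $\mathcal H$ to the remaining sequence that lie in the menu at every position.
4. Run the sequential rule up to the test point, and return its list there. If the current link is empty, return any list.

**Analysis.** The $n$ examples after step 1 are i.i.d., and the test position is uniform and independent of them. Condition on the examples, and let $I$ be the set of positions whose labels lie in their menus. The event in the lemma requires the test position to be in $I$.

For every test position in $I$, the learner builds the same class $V$ on $I$. By realizability, $V$ contains the true label vector. The conditional probability of the event is therefore $1/n$ times the expected number of mistakes of the sequential rule on this vector. This is at most $\ln Z_1(V)/n$.

A shattered box cannot use two copies of the same domain point, so $\mathrm{Nat}_k(V)\le d$. Hence $Z_1(V)\le(en/d)^d\binom qK^d$. Finally, the inequality $\ln(ez)\le z$ at $z=\varepsilon n/(2d)$ gives
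$$\frac{\ln Z_1(V)}n\le\frac dn\Big(\ln\binom qK+\ln\frac2\varepsilon\Big)+\frac\varepsilon2\le\varepsilon. \qquad ∎$$
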